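# Data Reuse in Differentially Private Fair Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoukasian and Asoodeh make a differentially private classifier fair by post-processing it on held-out data. We determine exactly what can be guaranteed if the training set is reused instead. Suppose the learner is $\varepsilon$-differentially private, and the post-processor may exceed the minimum rate of prediction changes by $u$. As the sample grows, the smallest statistical parity gap that can be guaranteed with high probability is
$$\max\{(1-u)\tanh\varepsilon-u,\ (1-u)\tanh(\varepsilon/2)\}.$$
A simple private algorithm attains this curve. No post-processor beats it, even one that is not private and knows the learner and its random bits. The proof constructs a private learner whose population error cannot be estimated from its training set, and finds the exact limit of such estimation. We also show that the rate of Ghoukasian and Asoodeh is optimal in the size of the holdout, however large the training set is.

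## I. Introduction

A classifier that makes decisions about people is often required both to protect its training data and to treat demographic groups alike. Differential privacy (DP) [1] formalizes the first requirement, and statistical parity is a common form of the second. A convenient way to meet both is to train a private classifier and then correct its predictions.

Ghoukasian and Asoodeh [2], building on [3], analyze this approach for an arbitrary private learner. They privately estimate the acceptance rate of each group and flip predictions at random until the estimated rates agree. Both the parity gap and the excess rate of changed predictions vanish as the post-processing sample grows. Later work gives private post-processors for regression [4], multi-class classification [5] and federated classification [6].

The fairness analysis in [2] uses Hoeffding's inequality, so it needs post-processing records that are independent of the classifier. The experiments there accordingly withhold one third of the non-test data from training. The privacy analysis, however, adds up the budgets of the two stages, and so already pays for both stages to read the same records. Moreover, DP is a standard tool for making data reuse safe [7], [8], [9]. This suggests improving the method by dropping the holdout. We determine how far that improvement can go.

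Two lines of work bear on the question. The first shows that the generalization guarantees of DP are tight: a private learner can make training and population averages differ [8], [10]. In the same spirit, Cho and Awan [11] find the exact coverage loss that DP alone allows when a conformal predictor reuses its training data. These examples defeat a particular estimator or prediction rule. They leave open that a procedure which knows the learner could remove the bias, for instance by cross-validation or by reweighting records with the learner's likelihood ratios.

The second line gives lower bounds against procedures that do know the learner. Elder [12] obtains them from uncertainty in the posterior distribution, an idea that we also use. Gastpar et al. [13] exhibit deterministic learners whose error cannot be estimated, and show that learners with enough loss or hypothesis stability are estimable. Nissim, Stemmer and Tsfadia [14] give computational lower bounds. None of these hard learners is required to be private. Table I summarizes the comparison.

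**Table I. Lower bounds for data reuse**

| Reference | Learner is private | Holds for every procedure that knows the learner | Exact dependence on privacy level |
|:--|:-:|:-:|:-:|
| [8], [10] | ✓ | ✗ | ✗ |
| [11] | ✓ | ✗ | ✓ |
| [12], [13] | ✗ | ✓ | not applicable |
| This work | ✓ | ✓ | ✓ |

Our contributions are the following.

- We find the exact asymptotic trade-off between parity and prediction changes when the training set is reused. Algorithm 1 attains it (Theorem 1), and no post-processor improves on it (Theorem 3).
- We construct a private learner that hides the acceptance rate of its output from an observer who sees everything the learner saw (Proposition 2). It follows that $\frac12\tanh(\varepsilon/2)$ is the exact limit for estimating the error of an $\varepsilon$-DP learner from its training set (Corollary 4).
- We determine the optimal rate when a holdout is available (Theorem 5). Up to constants, it is the better of the rate of [2] on the holdout and the rate of Algorithm 1 on the training set. This lower bound needs only polynomially many features.

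## II. Notation and Basic Definitions

A record is a triple $(X,A,Y)$ of features $X\in\mathcal X$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. We write $\mu_a$ for the law of a record in group $a$, and $\mu=(\mu_0,\mu_1)$. The training set $D$ consists of $n_a\ge1$ independent records from each $\mu_a$, and $n=n_0+n_1$. As in [2], the group sizes are public.

**Definition 1** (Differential privacy [1]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and all $D,D'$ that differ by the replacement of one record. When $\delta=0$ we say $\varepsilon$-DP.

A *learner* maps $D$ to a classifier $h:\mathcal X\times\{0,1\}\to\{0,1\}$. We write $h_a=h(\cdot,a)$. The acceptance rates are $\alpha=\mathbb E_{\mu_0}h_0(X)$ and $\beta=\mathbb E_{\mu_1}h_1(X)$.

A *post-processor* receives $D$ and the random bits of the learner, and hence $h$. It returns a randomized classifier, which we identify with its acceptance probability $\hat h:\mathcal X\times\{0,1\}\to[0,1]$. A post-processor may be tailored to the learner, and $\hat h$ may depend on $x$ in any way.

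**Definition 2** (Parity gap and utility gap). Let
$$\Delta_{SP}(\hat h)=\big|\mathbb E_{\mu_0}\hat h_0-\mathbb E_{\mu_1}\hat h_1\big|,\qquad \mathrm{chg}(\hat h)=\sum_{a\in\{0,1\}}\mathbb E_{\mu_a}|\hat h_a-h_a|,\qquad U(\hat h)=\mathrm{chg}(\hat h)-|\alpha-\beta|.$$

The sum of prediction changes, $\mathrm{chg}$, is the utility measure of [2]. Its minimum under perfect parity is $|\alpha-\beta|$ [2, Proposition 1 and Theorem 2]. The utility gap in [2] is measured against the best classifier with parity gap at most $\Delta_{SP}(\hat h)$. That gap lies between $U$ and $U+\Delta_{SP}$, so our lower bounds also hold for it.

Suppose the algorithm of [2] is run on $m_a$ fresh records from each group, with privacy budgets $\varepsilon_0,\varepsilon_1$. By [2, Theorem 3], each of the bounds $\Delta_{SP}\le B$ and $U\le\frac52B$ holds with probability at least $1-\eta$, where
$$B=\sum_{a}\left(\frac{\log(4/\eta)}{m_a\varepsilon_a}+\sqrt{\frac{\log(8/\eta)}{2m_a}}\right).\tag{1}$$

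Finally, let
$$S_\lambda(p)=\frac{e^\lambda p}{1-p+e^\lambda p}$$
be the map that adds $\lambda$ to the log-odds of $p$. It is increasing and $e^{|\lambda|}$-Lipschitz, and $S_\lambda\circ S_{\lambda'}=S_{\lambda+\lambda'}$. For $\lambda\ge0$ it is concave and satisfies
$$S_\lambda(p)-p\le\tanh(\lambda/4),\qquad 2S_\lambda(1/2)-1=\tanh(\lambda/2).\tag{2}$$

## III. Main Results

For $\varepsilon>0$ and $u\in[0,1]$, define
$$\Gamma_\varepsilon(u)=\max\{(1-u)\tanh\varepsilon-u,\ (1-u)\tanh(\varepsilon/2)\}.$$
Section III-A shows that this curve is attainable without a holdout, and Section III-B shows that it is optimal. Section III-C adds a holdout. All proofs are in the appendix.

### A. Fair Post-Processing Without a Holdout

Privacy keeps the training and population acceptance rates within about $\varepsilon$ of each other in log-odds. Each population rate therefore lies near a known interval. Algorithm 1 first removes the part of the disparity that is certain, by lowering the higher interval until the two meet. It then spends the allowance $u$ on random predictions, which shorten the intervals and bring their midpoints closer.

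---

**Algorithm 1.** Private and fair post-processing on the training set

**Input:** a classifier $h$ trained on $D$ by an $(\varepsilon,\delta)$-DP learner; the dataset $D$; budgets $\varepsilon_0,\varepsilon_1$; an allowance $u\in[0,1]$.

1. Add $\mathrm{Lap}(1/\varepsilon_a)$ noise to $\sum_{i:A_i=a}h_a(X_i)$, divide by $n_a$, and project onto $[0,1]$. Call the results $\tilde\alpha$ for $a=0$ and $\tilde\beta$ for $a=1$. Rename the groups if necessary so that $\tilde\alpha\ge\tilde\beta$.
2. Set $\alpha_\pm=S_{\pm\varepsilon}(\tilde\alpha)$ and $\beta_\pm=S_{\pm\varepsilon}(\tilde\beta)$.
3. Set $\kappa=\beta_+/\alpha_-$ if $\alpha_->\beta_+$, and $\kappa=1$ otherwise.
4. Set $c=\frac12(\kappa\alpha_-+\kappa\alpha_+-\beta_--\beta_+)$ and $b=\min\{u,(1-u)c\}$.

**Return**
$$\hat h(x,0)=(1-u)\kappa\,h(x,0)+\frac{u-b}2,\qquad \hat h(x,1)=(1-u)\,h(x,1)+\frac{u+b}2.$$

---

**Theorem 1.** *For every $(\varepsilon,\delta)$-DP learner, every $\mu$ and every $\eta\in(0,1)$, the output of Algorithm 1 has the following properties.*

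- *(Privacy guarantee) It is $(\varepsilon+\varepsilon_0+\varepsilon_1,\delta)$-DP.*
- *(Fairness and utility guarantees) With probability at least $1-\eta$,*
$$\Delta_{SP}(\hat h)\le\Gamma_\varepsilon(u)+R\qquad\text{and}\qquad U(\hat h)\le u+2R,$$
*where*
$$R=e^\varepsilon\sum_a\left(\sqrt{\frac{5\log(8/\eta)}{n_a}}+\frac{\log(8/\eta)}{n_a\varepsilon_a}+\frac{16\delta}{\eta}\right).$$

The remainder $R$ vanishes as both groups grow and $\delta\to0$, but $\Gamma_\varepsilon(u)$ remains. Algorithm 1 knows nothing about the learner except $\varepsilon$, so one might expect a better-informed algorithm to reduce this term. We show next that it cannot.

### B. A Matching Lower Bound

The main step is a private selection rule whose output has a hidden mean.

**Proposition 2.** *Let $\varepsilon>0$, and let $\mathcal R\subset(0,1)$ be a finite set with $\max\mathcal R<S_{2\varepsilon}(\min\mathcal R)$. There is $\eta_0>0$ such that, for all large $n$, there exist an integer $M=2^{O(n)}$, a distribution $\pi$ on $\mathcal R$, and an $\varepsilon$-DP mechanism*
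$$\mathcal M:(\{0,1\}^M)^n\to\{1,\dots,M\}\cup\{\bot\}$$
*with the following property.*

*Draw $r_1,\dots,r_M$ independently from $\pi$. Given these, draw $n$ independent points from $\bigotimes_j\mathrm{Bernoulli}(r_j)$ and run $\mathcal M$. With probability at least $\eta_0$, the output is an index $j$ such that, conditionally on the data and the random bits of $\mathcal M$, the mean $r_j$ is uniform on $\mathcal R$ and independent of the other means.*

The idea is to choose $\pi$ so that a feature with exactly $k$ ones in the sample has a uniform posterior, where $k/n$ is near the middle of $\mathcal R$ in log-odds. Such features are exponentially rare, and the mechanism has to find one privately. The exponential mechanism [15] with score $-|\text{count}-k|$ would cover only half of the stated range, because it reserves half of its budget for the normalizing constant.

We avoid that loss by using a normalizer that does not depend on the data. The score of a feature is the number of records that must be deleted to make the feature compatible with the target count and the whole dataset statistically typical. This is a distance-based score in the style of [16]. The key estimate, Lemma 7, bounds the total weight on every dataset, including adversarial ones.

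**Theorem 3.** *Let $\varepsilon>0$, $u\in[0,1)$ and $0\le\gamma<\Gamma_\varepsilon(u)$. There is $\eta>0$ such that, for all large $n$ and all group sizes, there is an $\varepsilon$-DP learner with the following property. For every post-processor, private or not, there is a $\mu$ for which*
$$\mathbb P\big(\Delta_{SP}(\hat h)>\gamma\ \text{ or }\ U(\hat h)>u\big)\ge\eta .$$

The learner is fixed before the post-processor and does not depend on $\mu$. The theorem therefore covers cross-validation, the bootstrap, and every other way of rerunning or inspecting the learner. Since $\eta$ does not depend on $n$, Theorems 1 and 3 identify $\Gamma_\varepsilon$ as the exact boundary of what can be guaranteed with probability tending to one.

The same construction has a consequence outside fairness.

**Corollary 4.** *Fix $\varepsilon>0$. Let a learner output a classifier $h$ from $n$ i.i.d. records, and consider estimating the population error of $h$ from the same records.*

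- *(Upper bound) Suppose the learner is $(\varepsilon,\delta)$-DP, and let $\bar e$ be its training error. As $n\to\infty$ and $\delta\to0$, the estimate $\frac12(S_{-\varepsilon}(\bar e)+S_\varepsilon(\bar e))$ is accurate to within $\frac12\tanh(\varepsilon/2)+o(1)$ with probability $1-o(1)$.*
- *(Lower bound) Let $\rho<\frac12\tanh(\varepsilon/2)$. There is $\eta>0$ such that, for all large $n$, there is an $\varepsilon$-DP learner for which every estimator is off by more than $\rho$ with probability at least $\eta$ on some distribution. This holds even if the estimator knows the learner and its random bits.*

### C. Fair Post-Processing With a Holdout

Now give the post-processor $m_a$ fresh records from each group, in addition to $D$ and the learner's random bits. We require it to be $(\varepsilon_H,\delta_H)$-DP as a function of the holdout, for each value of its other inputs. The choice $\varepsilon_H=\infty$ imposes no privacy. Let $m=\min\{m_0,m_1\}$ and
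$$\psi=\min\left\{1,\ \varepsilon,\ \frac1{\sqrt m}+\frac1{m(\varepsilon_H+\delta_H)}\right\},$$
where the last entry is omitted if $m=0$.

**Theorem 5.** *For all $\varepsilon,\varepsilon_H>0$, $\delta_H\ge0$ and all sample sizes, there is an $\varepsilon$-DP learner on $O(n^{3/2})$ binary features with the following property. For every post-processor as above, there is a $\mu$ for which*
$$\mathbb P\left(\max\{\Delta_{SP}(\hat h),U(\hat h)\}>\frac{\psi}{4000}\right)\ge\frac25 .$$

Suppose that $\delta_H\le\varepsilon_H$, that both training groups are large, and that the confidence level is constant. Then (1) matches the last entry of $\psi$, and Theorem 1 with $u=0$ matches the first two. The optimal rate for $\varepsilon$-DP learners is therefore $\Theta(\psi)$. In particular, once (1) is below $\min\{1,\varepsilon\}$, no amount of training data improves it by more than a constant factor.

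## IV. Numerical Examples

Table II evaluates the optimal curve. For scale, replacing the classifier by a fair coin gives perfect parity with $U\le1$. At $\varepsilon=1$, guaranteeing a parity gap of $0.01$ without a holdout requires almost the same allowance.

**Table II. Optimal guarantees without a holdout**

| $\varepsilon$ | $\Gamma_\varepsilon(0)$ | $\Gamma_\varepsilon(0.1)$ | $\Gamma_\varepsilon(0.5)$ | Least $u$ with $\Gamma_\varepsilon(u)\le0.01$ |
|:-:|:-:|:-:|:-:|:-:|
| 0.1 | 0.100 | 0.045 | 0.025 | 0.800 |
| 1 | 0.762 | 0.585 | 0.231 | 0.978 |
| 3 | 0.995 | 0.815 | 0.453 | 0.989 |

These limits concern guarantees that hold for every private learner, as those of [2] do. If the learner's class has VC dimension much smaller than both group sizes, uniform convergence makes reuse safe. Our hard learners search exponentially large classes, and we make no claim about DP-SGD. We also do not know whether the exact curve, rather than only its order of magnitude, can be forced with polynomially many features.

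## Appendix

Appendix A proves the guarantees of Algorithm 1. Appendix B proves the lower bounds.

## Appendix A

We need the generalization property of DP in log-odds form. The proof uses the standard record-swapping argument [8], and a related comparison with the binomial distribution appears in [17].

**Lemma 6.** *Let an $(\varepsilon,\delta)$-DP mechanism map $N$ i.i.d. records $Z_1,\dots,Z_N$ to a $\{0,1\}$-valued function $\phi$. Let $\nu$ be the population mean of $\phi$ and $\bar\nu$ its sample mean. For $r\ge N^{-1/2}$, each of the events*
$$\bar\nu\ge S_\varepsilon(\nu)+r\qquad\text{and}\qquad\bar\nu\le S_{-\varepsilon}(\nu)-r$$
*has probability at most $e^{-Nr^2/5}+\delta/r$.*

*Proof.* The second event is the first one for $1-\phi$, so we treat the first. We may assume $r\le1$. Put $p=S_\varepsilon(\nu)$ and $W=\bar\nu-p$. Let $f:\mathbb R\to[0,1]$ be nondecreasing, and let $Z'$ be a fresh record. For fixed records,
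$$\frac{\phi(Z_i)(1-\phi(Z'))f(W)}{1-\nu+e^\varepsilon\nu}$$
is a $[0,1]$-valued function of $\phi$. Apply DP to it, replacing $Z_i$ by $Z'$ in the input of the mechanism. Then exchange the names of these two records on the right-hand side and integrate out $Z'$. This gives
$$\mathbb E[\phi(Z_i)(1-p)f(W)]\le\mathbb E[(1-\phi(Z_i))\,p\,f(W+1/N)]+\delta.$$
Average over $i$ and use $\bar\nu(1-p)-(1-\bar\nu)p=W$ to obtain
$$\mathbb E\big[Wf(W)-\big(f(W+1/N)-f(W)\big)\big]\le\delta.\tag{3}$$

Take $f(w)=\min\{1,e^{\zeta(w-r)}\}$ with $\zeta=N\log(1+r/2)\ge0.4Nr$. When $W\ge r$, the integrand in (3) is at least $r$. When $W<r$, it is at least
$$(W-r/2)e^{\zeta(W-r)}\ge-\frac{e^{-\zeta r/2}}{e\zeta}.$$
Hence $\mathbb P(W\ge r)\le e^{-\zeta r/2}/(e\zeta r)+\delta/r$. The lemma follows because $e\zeta r\ge1$ and $\zeta r/2\ge Nr^2/5$. ∎

*Proof of Theorem 1.* Given $h$, each count in line 1 has sensitivity one. Privacy follows from the Laplace mechanism and basic composition.

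Let $J_0=[\kappa\alpha_-,\kappa\alpha_+]$ and $J_1=[\beta_-,\beta_+]$. Each endpoint of $J_0$ is at least the corresponding endpoint of $J_1$. Thus $c\ge0$ and $0\le b\le u$, so $\hat h$ takes values in $[0,1]$. By concavity of $S_{2\varepsilon}$ and the inequality $\kappa\alpha_-\le\beta_+$,
$$\kappa\alpha_+\le S_{2\varepsilon}(\kappa\alpha_-)\le S_{2\varepsilon}(\beta_+)=S_{4\varepsilon}(\beta_-).$$
By (2), both intervals have length at most $\tanh(\varepsilon/2)$, and $\kappa\alpha_+-\beta_-\le\tanh\varepsilon$.

Assume first that $\alpha\in[\alpha_-,\alpha_+]$ and $\beta\in[\beta_-,\beta_+]$.

*Fairness.* The signed parity gap is $(1-u)(\kappa\alpha-\beta)-b$, and $|\kappa\alpha-\beta-c|\le\tanh(\varepsilon/2)$. Since $b\le(1-u)c$, the signed gap is at least $-(1-u)\tanh(\varepsilon/2)$. If $b=(1-u)c$, it is at most $(1-u)\tanh(\varepsilon/2)$. If $b=u$, it is at most $(1-u)\tanh\varepsilon-u$. Hence $\Delta_{SP}\le\Gamma_\varepsilon(u)$.

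*Utility.* The rate of changes in group 1 is $\frac{u+b}2-b\beta$. In group 0 it is
$$(1-\kappa)\alpha+u\kappa\alpha+\frac{u-b}2(1-2\alpha)\le(1-\kappa)\alpha+\frac{u-b}2+b\kappa\alpha.$$
Therefore
$$\mathrm{chg}\le u+(1-\kappa)\alpha+b(\kappa\alpha-\beta).$$
If $\kappa=1$, this is at most $u+|\alpha-\beta|$. If $\kappa<1$, then $\kappa\alpha\ge\beta_+\ge\beta$, so it is at most $u+\alpha-\beta$. Hence $U\le u$.

*Estimation error.* Apply Lemma 6 to each group, conditioning on the records of the other, with
$$r=\sqrt{5\log(8/\eta)/n_a}+16\delta/\eta.$$
The four tail events have total probability at most $3\eta/4$. Each Laplace variable exceeds $\log(8/\eta)/\varepsilon_a$ in absolute value with probability $\eta/8$.

Outside these events, there is $|\lambda|\le\varepsilon$ such that $|\tilde\alpha-S_\lambda(\alpha)|$ is at most the $a=0$ term of the sum defining $R$. The analogous statement holds for $\tilde\beta$. Since $S_{-\lambda}$ is $e^\varepsilon$-Lipschitz, $(\alpha,\beta)$ is within $\ell_1$ distance $R$ of $[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]$. For fixed $\kappa$ and $b$, the quantities $\Delta_{SP}$, $\mathrm{chg}$ and $|\alpha-\beta|$ are $1$-Lipschitz functions of $(\alpha,\beta)$ in this distance. The theorem follows. ∎

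## Appendix B

We begin with the construction for Proposition 2. Let $p^*$ be the log-odds midpoint of $\min\mathcal R$ and $\max\mathcal R$. Fix $\lambda<\varepsilon$ larger than half their log-odds distance. Set
$$k=\lfloor np^*\rfloor,\qquad l=n-k,\qquad p=k/n,\qquad p_\pm=S_{\pm\lambda}(p).$$
For large $n$ we have $0<k<n$ and $\mathcal R\subseteq[p_-,p_+]$.

Let $P_r$ be the law of $n$ independent $\mathrm{Bernoulli}(r)$ bits, and let $B_r=\binom nk r^k(1-r)^l$. Define
$$\pi(r)\propto\frac1{B_r}\quad(r\in\mathcal R),\qquad Q=\sum_r\pi(r)P_r,\qquad q=\sum_r\pi(r)B_r.$$
Thus $q$ is the $Q$-probability of exactly $k$ ones. Let $M=\lceil2^{n+3}/\min_yQ(y)\rceil$, which is $2^{O(n)}$.

View a dataset $D$ as an $n\times M$ binary matrix with columns $y^1,\dots,y^M$. Call a set of rows $T\subseteq[n]$ *regular* if
$$\#\{j:y^j_T=v\}\le2M\,Q(y_T=v)\qquad\text{for every }v\in\{0,1\}^T.$$
Regularity of $T$ depends only on the rows in $T$. The empty set is regular, and every subset of a regular set is regular. The score of column $j$ is
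$$t_j(D)=n-\max\{|T|:\ T\text{ is regular and }y^j_T\text{ has at most }k\text{ ones and at most }l\text{ zeros}\}.$$

**Lemma 7.** *For every dataset $D$ and every integer $t\ge0$,*
$$\#\{j:t_j(D)=t\}\le2(2t+1)^3e^{\lambda t}Mq.$$

*Proof.* Let $\mathcal T$ be the family of regular sets of size $n-t$. We may assume it is nonempty. Give a column the *type* $(s_1,s_0)$ if its largest number of ones on a member of $\mathcal T$ is $k+s_1$, and its largest number of zeros on a member of $\mathcal T$ is $l+s_0$. A column has $n$ entries, so
$$s_0+s_1\le0.\tag{4}$$
If $t_j(D)=t$, then on some member of $\mathcal T$ column $j$ has at least $k-t$ ones and at least $l-t$ zeros. Hence $s_0,s_1\ge-t$. By (4), at most $(2t+1)^2$ types satisfy this.

Fix such a type, and let $J$ be the set of its columns, which we may assume is nonempty. It suffices to show that $|J|\le2(2t+1)e^{\lambda t}Mq$.

*Step 1: expansion over subsets.* We avoid a union bound over $\mathcal T$ by expanding an exponential over subsets, as in the proofs of Chernoff bounds in [18], [19]. Call $V\subseteq[n]$ *covered* if it lies in a member of $\mathcal T$, and fix one such member $T(V)$. Let $E_V$ be the set of $y\in\{0,1\}^n$ that vanish on $V$ and whose number of zeros on $T(V)$ lies in $[l-t-s_1,\ l+s_0]$. Membership in $E_V$ depends only on $y_{T(V)}$. By regularity, at most $2MQ(E_V)$ columns lie in $E_V$.

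Each column in $J$ vanishes on a covered set of size $l+s_0$, and it lies in $E_V$ for every subset $V$ of that set. With $\xi=e^\lambda-1$, the binomial theorem gives
$$|J|\,e^{\lambda(l+s_0)}\le2M\sum_r\pi(r)\sum_{V\text{ covered}}\xi^{|V|}P_r(E_V).\tag{5}$$

*Step 2: change of measure.* Write $\omega(r)=r/(1-r)$. For a pattern on $n-t$ rows with $z$ zeros, the likelihood ratio of $P_r$ to $P_{p_+}$ is
$$\Big(\frac r{p_+}\Big)^{n-t-z}\Big(\frac{1-r}{1-p_+}\Big)^z.$$
This is nondecreasing in $z$, because $r\le p_+$. Evaluating it at $z=l+s_0$ gives
$$P_r(E_V)\le\frac{B_r}{B_{p_+}}\Big(\frac{p_+}r\Big)^t\Big(\frac{\omega(p_+)}{\omega(r)}\Big)^{s_0}P_{p_+}(E_V).\tag{6}$$

If $y\in E_V$, its total number of zeros lies in $\mathcal Z=[l-t-s_1,\ l+s_0+t]$. By (4), $\mathcal Z$ contains at most $2t+1$ integers. Summing over all subsets of the zeros of $y$ gives
$$\sum_{V\text{ covered}}\xi^{|V|}P_{p_+}(E_V)\le\sum_{z\in\mathcal Z}e^{\lambda z}\binom nz p_+^{\,n-z}(1-p_+)^z\le(2t+1)e^{\lambda l}B_{p_+}.\tag{7}$$
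For the last step, note that $e^\lambda(1-p_+)/p_+=l/k$. The summand is therefore proportional to the $\mathrm{Binomial}(n,l/n)$ mass at $z$, which is largest at $z=l$.

Combining (5)–(7) yields
$$|J|\le2(2t+1)M\sum_r\pi(r)B_r\Big(\frac{p_+}r\Big)^t\Big(\frac{\omega(p)}{\omega(r)}\Big)^{s_0}.$$
As a function of $\theta=\log\omega(r)$, the product of the last two factors has logarithm $t\log(1+e^{-\theta})-s_0\theta$ plus a constant. This is convex, so its maximum over $r\in[p_-,p_+]$ is at an endpoint. Thus
$$|J|\le2(2t+1)Mq\,\max\Big\{e^{-\lambda s_0},\ \Big(\frac{p_+}{p_-}\Big)^te^{\lambda s_0}\Big\}.\tag{8}$$

*Step 3: symmetry.* Exchanging the roles of zeros and ones gives
$$|J|\le2(2t+1)Mq\,\max\Big\{e^{-\lambda s_1},\ \Big(\frac{1-p_-}{1-p_+}\Big)^te^{\lambda s_1}\Big\}.\tag{9}$$
The first entries of both maxima are at most $e^{\lambda t}$. The product of the second entries is $e^{2\lambda t}e^{\lambda(s_0+s_1)}$, which is at most $e^{2\lambda t}$ by (4). So at least one of the maxima in (8) and (9) is at most $e^{\lambda t}$. ∎

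*Proof of Proposition 2.* Let
$$K=\sum_{t\ge0}(2t+1)^3e^{-(\varepsilon-\lambda)t},$$
which is finite and does not depend on $n$. The mechanism outputs $j$ with probability
$$\frac{e^{-\varepsilon t_j(D)}}{4KMq},$$
and outputs $\bot$ otherwise. By Lemma 7, these probabilities have sum $\sigma(D)\le1/2$ on every dataset.

*Privacy.* Suppose $D$ and $D'$ differ in row $i$. If $T$ attains the maximum in $t_j(D)$, then $T\setminus\{i\}$ is feasible for $t_j(D')$. By symmetry $|t_j(D)-t_j(D')|\le1$, so the probability of each index changes by a factor of at most $e^\varepsilon$. In particular $\sigma(D')\ge e^{-\varepsilon}\sigma(D)$. For the output $\bot$, it follows that
$$\frac{1-\sigma(D')}{1-\sigma(D)}\le1+(1-e^{-\varepsilon})\frac{\sigma(D)}{1-\sigma(D)}\le2-e^{-\varepsilon}\le e^\varepsilon.$$

*The selected column.* Under the prior, the columns are i.i.d. with law $Q$. By Chebyshev's inequality, the number of columns equal to a given $y$ falls outside $[MQ(y)/2,\ 2MQ(y)]$ with probability at most $4/(MQ(y))\le2^{-n-1}$. So with probability at least $1/2$, this happens for no $y$.

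In that case $[n]$ is regular, and at least $Mq/2$ columns have exactly $k$ ones. These columns have score zero. The mechanism therefore outputs a column with exactly $k$ ones with probability at least $\eta_0=1/(16K)$.

*The posterior.* The pairs $(r_j,y^j)$ are independent of each other and of the mechanism's random bits. Given the data and these bits, the output is fixed and the means are independent. For a column with exactly $k$ ones, the posterior mass of $r$ is proportional to $\pi(r)B_r$, which is constant on $\mathcal R$. ∎

*Proof of Theorem 3.* Choose $0<\varepsilon'<\varepsilon$ with $\gamma<\Gamma_{\varepsilon'}(u)$. Define
$$G=\begin{cases}\{0,\ \tanh\varepsilon'\}&\text{if }\gamma<(1-u)\tanh\varepsilon'-u,\\ \{0,\ \pm\tanh(\varepsilon'/2)\}&\text{otherwise,}\end{cases}$$
and let $\mathcal R=\{(1+g)/2:g\in G\}$. By (2), $\max\mathcal R=S_{2\varepsilon'}(\min\mathcal R)$ in both cases, so Proposition 2 applies.

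Give both groups the random feature distribution of that proposition, and set all labels to zero. The learner runs $\mathcal M$ on the $n$ feature vectors. On output $j$ it returns
$$h(x,0)=x_j,\qquad h(x,1)=1-x_j.$$
On output $\bot$ it returns a constant classifier. This learner is $\varepsilon$-DP.

Work on the event of Proposition 2. Condition on the data, the random bits of both algorithms, and all means other than $r_j$. Then $\hat h$ is fixed, and so is the law of $X$ given its $j$th coordinate. The difference $g=\alpha-\beta=2r_j-1$ is uniform on $G$. For $v\in\{0,1\}$, let
$$e_v=\frac12\sum_a\mathbb E\big[\,|\hat h_a(X)-h_a(X)|\ \big|\ \text{coordinate }j\text{ of }X\text{ equals }v\big].$$
These numbers are nonnegative and do not depend on $g$. In either group, a change at $x_j=1$ lowers the signed parity gap and a change at $x_j=0$ raises it. Therefore
$$\mathrm{chg}=(1+g)e_1+(1-g)e_0,\qquad\Delta_{SP}=|s(g)|,\qquad s(g)=g-(1+g)e_1+(1-g)e_0.$$

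Suppose that $\Delta_{SP}\le\gamma$ and $U\le u$ for every $g\in G$. Taking $g=0$ gives $e_0+e_1\le u$. In the first case of the definition of $G$,
$$s(\tanh\varepsilon')\ge(1-u)\tanh\varepsilon'-u>\gamma.$$
In the second case, with $\tau=\tanh(\varepsilon'/2)$,
$$s(\tau)-s(-\tau)=2\tau(1-e_0-e_1)\ge2\tau(1-u)>2\gamma.$$
Each is a contradiction. The post-processor thus fails for at least one of at most three equally likely values of $g$. Its failure probability under the prior is at least $\eta=\eta_0/3$, so the same holds for some fixed $\mu$. ∎

*Proof of Corollary 4.* For the upper bound, apply Lemma 6 to the indicator that $h$ misclassifies a record, with $r=n^{-1/4}+\sqrt\delta$. With probability $1-o(1)$, the population error is within $e^\varepsilon r$ of $[S_{-\varepsilon}(\bar e),S_\varepsilon(\bar e)]$. By (2), this interval has length at most $\tanh(\varepsilon/2)$.

For the lower bound, choose $0<\varepsilon'<\varepsilon$ with $\tanh(\varepsilon'/2)>2\rho$, and apply Proposition 2 with $\mathcal R=\{S_{\pm\varepsilon'}(1/2)\}$. Set all labels to zero and let the learner return $h(x)=x_j$, whose population error is $r_j$. The two possible values differ by more than $2\rho$, so every estimator fails with probability at least $\eta_0/2$. ∎

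*Proof of Theorem 5.* By symmetry, assume $m=m_0$. Set
$$N=n_0,\qquad\bar\varepsilon=\min\{1,\varepsilon\},\qquad g=\frac{\psi}{1000},\qquad\lambda=\log\frac{1+2g}{1-2g}\le5g\le\frac{\bar\varepsilon}{200}.$$

*Step 1: parameters.* Let $f_0$ and $f_1$ be the mass functions of $\mathrm{Binomial}(N,\frac12)$ and $\mathrm{Binomial}(N,\frac12+g)$. Let $k$ be a mode of $f_1$, and define $\pi\in(0,1)$ by $\pi f_1(k)=(1-\pi)f_0(k)$. Put
$$f(i)=\pi f_1(i)+(1-\pi)f_0(i)=\pi f_1(i)\big(1+e^{-\lambda(i-k)}\big),$$
$$w(i)=e^{-\bar\varepsilon|i-k|/2},\qquad z=\sum_iw(i)f(i),\qquad M=\lceil10^4/z\rceil,\qquad L=\lceil100M\pi\rceil.$$
Chebyshev's inequality gives $f_1(k)\ge1/(4\sqrt N)$. Since $1\ge z\ge f(k)=2\pi f_1(k)$, we get $L=O(\sqrt N)$. Also $z\ge\min\{f_0(k),f_1(k)\}\ge2^{-N}$, so $\log M=O(N)$.

Since $f_1$ is unimodal, each step away from $k$ multiplies $w(i)f(i)$ by at most $e^{\lambda-\bar\varepsilon/2}\le e^{-\bar\varepsilon/4}$. With $W=\lceil24/\bar\varepsilon\rceil$, we obtain
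$$\sum_{|i-k|>W}w(i)f(i)\le e^{-6}z,\qquad\lambda W\le\frac18.\tag{10}$$

*Step 2: distributions and learner.* Choose $v_1,\dots,v_M\in\mathbb F_2^d$ so that any $L+2$ or fewer are linearly independent. A greedy choice succeeds when $2^d>(M+1)^{L+1}$, so $d=O(N^{3/2})$ suffices. Let $\chi_j(x)=\langle v_j,x\rangle\in\{0,1\}$. For $I\subseteq[M]$ with $|I|\le L$, define
$$\nu_I(x)=2^{-d}\prod_{j\in I}\big(1+2g(2\chi_j(x)-1)\big).$$
By linear independence, $\nu_I$ is a probability distribution under which the $\chi_j$ are pairwise independent. The mean of $\chi_j$ is $\frac12+g$ if $j\in I$, and $\frac12$ otherwise.

Group 0 has feature distribution $\nu_I$, group 1 has the uniform distribution, and all labels are zero. The learner computes $k_j=\sum_{i:A_i=0}\chi_j(X_i)$, selects $j$ with probability proportional to $w(k_j)$, and returns $h(x,a)=\chi_j(x)$. Replacing one record changes each weight, and their sum, by a factor of at most $e^{\bar\varepsilon/2}$. The learner is therefore $\varepsilon$-DP.

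*Step 3: the selected count is near $k$.* Include each index in $I$ independently with probability $\pi$. For this step only, when $|I|>L$, draw the counts independently, from $f_1$ for indices in $I$ and from $f_0$ for the others. The counts are then pairwise independent with law $f$.

The sum $\sum_jw(k_j)$ has mean $Mz\ge10^4$ and variance at most $Mz$. It is thus below $Mz/2$ with probability at most $4\cdot10^{-4}$. By (10), the selected index satisfies
$$\mathbb P(|k_j-k|>W)\le4\cdot10^{-4}+2e^{-6}<0.01.$$
Markov's inequality gives $\mathbb P(|I|\ge L)\le0.01$. So the event
$$E=\{\,|k_j-k|\le W,\ \ |I\setminus\{j\}|\le L-1\,\}$$
has probability at least $0.98$. It implies $|I|\le L$, so its probability is still at least $0.98$ when the prior is conditioned on $|I|\le L$. We use that conditioned prior from now on.

*Step 4: two remaining hypotheses.* On $E$, condition on $D$, the learner's random bits, and $I'=I\setminus\{j\}$. Then $I$ is either $I'$ or $I'\cup\{j\}$. The posterior odds of the second are
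$$\frac\pi{1-\pi}(1+2g)^{k_j}(1-2g)^{N-k_j}=e^{\lambda(k_j-k)}.$$
By (10), each hypothesis has probability at least $0.45$.

No $\hat h$ has $\max\{\Delta_{SP},U\}\le g/4$ under both. Under $I'$ we have $\alpha=\beta$, so this bound forces $\mathrm{chg}\le g/4$. Since $\nu_{I'\cup\{j\}}\le2\nu_{I'}$, we then have $\mathrm{chg}\le g/2$ under $I'\cup\{j\}$. There $\alpha-\beta=g$, so $\Delta_{SP}\ge g/2$.

*Step 5: the holdout.* The two feature distributions have total variation distance $g$, and $\mathrm{KL}(\nu_{I'\cup\{j\}}\|\nu_{I'})\le4g^2$. By Pinsker's inequality, the two laws of $\hat h$ are within total variation distance $g\sqrt{2m}$.

For a second bound we use a coupling, as in [20]. The two holdouts can be coupled to differ in $mg$ records on average. Each replacement moves the law of $\hat h$ by at most $1-e^{-\varepsilon_H}+\delta_H\le\varepsilon_H+\delta_H$ in total variation. The distance between the two laws is therefore at most
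$$\min\{g\sqrt{2m},\ mg(\varepsilon_H+\delta_H)\}\le0.01,$$
by the definition of $g$. If $m=0$, the two laws coincide.

By Step 4, the failure probabilities under the two hypotheses sum to at least $0.99$. Under the prior, $\max\{\Delta_{SP},U\}>g/4=\psi/4000$ thus holds with probability at least $0.98\cdot0.45\cdot0.99>2/5$. The same holds for some fixed $I$. ∎
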